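# WIDTH OF HONEST CONFIDENCE BANDS UNDER STRONGLY MIXING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how narrow a confidence band for a $J$-smooth regression function on $[0,1]^s$ can be if it must keep its level over all stationary sequences with $\alpha(k)\le (A/k)^a$, $a\ge1$, and a known bound on the $p$-th moment. At every process in the interior of this class, independent ones included, the width is at least of order $n^{-\frac{a}{a+1}\frac{p-1}{p}\frac{J}{J+s}}$. A single band has expected width at most of this order plus the uniform error of a kernel estimate for the process at hand. Under the summability condition of Han, Zhang, Feng and Zhang, with a known bound on the sum, their rate $n^{-J/(2J+2s)}$ is therefore the optimal width at every interior process. For a density and independent data, away from the boundary, the upper and lower limits have different optimal rates when $a<1+s/J$. We find both rates and the exact constant for the upper limit.

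2020 Mathematics Subject Classification: Primary 62G15, Secondary 62G07, 62G08, 60G10.

Keywords and phrases: honest confidence band, kernel estimate, α-mixing, self-normalization, one-sided inference.

## 1. Introduction

Many nonparametric and semiparametric procedures start from a conditional mean

$$m(x,\theta)=E(G(Z,\theta)\mid X=x),\qquad Z=(Y,X), \tag{1}$$

where $G$ is known and $X$ is $s$-dimensional. Han, Zhang, Feng and Zhang [9] considered the kernel estimate of (1) from a stationary α-mixing sample. They assumed $J$ derivatives, a moment of order $2+\delta$, and

$$\sum_{k\ge1}\alpha(k)^{\delta/(2+\delta)}<\infty. \tag{2}$$

By a Fourier argument like that of Bierens [3], they bounded the uniform error by $O_p(h^J+n^{-1/2}h^{-s})$. The best bandwidth gives $n^{-J/(2J+2s)}$. This is slower than Stone's rate $(\log n/n)^{J/(2J+s)}$ for independent data [19]. Hansen [11] obtains rates of the latter type under faster mixing and bounded joint densities.

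The bound in [9] is called a *coverage* rate, although it is a rate of convergence. The name suggests a question. Suppose that a confidence band must cover $m$ for every process allowed by the assumptions. Can it be narrow when the data happen to be well behaved, for instance independent? Dependence leaves traces in a sample, so one may hope to certify its absence.

This is possible only down to a certain width, which we determine. Under (2), with a known bound on the sum, that width is exactly the rate of [9]. Under faster mixing it is smaller, and we find when it reaches Stone's rate. The obstruction is a rare, long stay near one point. It changes the marginal law but is likely to be absent from the sample.

Such stays can only add mass, so the two sides of a band for a density behave differently. Take $s=1$, $J=2$, $\alpha(k)\le A/k$, derivatives bounded by $L>1$, and level $1-\gamma$. For independent uniform data, the best lower limit is within order $(\log n/n)^{2/5}$ of the density, away from the boundary. The best upper limit lies $(AL\log(1/\gamma)/n)^{1/3}(1+o(1))$ above it.

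For independent data, honest bands and adaptation to smoothness are studied in [4, 7, 13]. For time series, Liu and Wu [12] give bands with asymptotically exact coverage at a fixed process. Pötscher [16] proves impossibility results for confidence sets under unrestricted dependence. For a single mean, Mirzaei et al. [14] give empirical Bernstein bounds under β-mixing, and Habib and Shihab [8] give worst-case lower bounds over reversible chains with unknown relaxation time. We know of no earlier determination of the width attainable at a given process by a band that is honest over a mixing class.

Several ideas below are borrowed. Hiding mass from the sample goes back to Bahadur and Savage [1], and long excursions are a standard source of examples in mixing theory [2]. One-sided inference and the use of an extremal problem for constants follow Donoho [5, 6]. The centre of our band is a multiscale estimate of Nemirovski's type [15], and its error is assessed on a separate subsample as in [18]. Lemma 3 is a mixing version of the "rule of three" [10].

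## 2. Estimation and Main Result

Fix $\theta$, drop it from the notation, and put $W_j=G(Z_j,\theta)$. Let $X_j\in\mathbf X=[0,1]^s$ have density $f$, and let $g=mf$. We treat $(W_j,X_j)$, $1\le j\le n$, as the data. Thus the upper bounds apply to every $G$, and the lower bounds to $G(z,\theta)=y$.

Let $\alpha(k)=\sup|P(E\cap F)-P(E)P(F)|$, where $E$ depends on times $j\le0$ and $F$ on times $j\ge k$. For an integer $J\ge2$, put
$$\|u\|_{C^J}=\max_{|\beta|\le J}\|\partial^\beta u\|_\infty,\qquad \Sigma=\{u\in C^J(\mathbf X):\|u\|_{C^J}\le L\}.$$

**Conditions:**

C1. The sequence is strictly stationary and $\alpha(k)\le(A/k)^a$ for all $k\ge1$, where $1\le a<\infty$.

C2. $\|W_0\|_p\le B$, where $2\le p\le\infty$.

C3. $f,g\in\Sigma$ and $f\ge c_1>0$.

The constants are known, and $\mathcal P$ denotes the class of processes satisfying C1–C3. A process is *interior* if it still satisfies them with some smaller $A,B,L$ and some larger $c_1$.

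Fix $\gamma\in(0,1)$. A band is *honest* if
$$\liminf_{n}\inf_{P\in\mathcal P}P(\underline m\le m\le\overline m\text{ on }\mathbf X)\ge1-\gamma .$$
Honest upper and lower limits are defined in the same way. Their *errors* are $\sup(\overline m-m)^+$ and $\sup(m-\underline m)^+$. We call $w_n$ the *coverage rate* of the upper (or lower) limit at $P$ if some honest limit, not depending on $P$, has error $O_p(w_n)$, and no honest limit has error $o_p(w_n)$.

In the *density problem* we put $W\equiv1$ and $p=\infty$, omit C2, and consider limits for $f$ on $\mathbf X_0=[1/4,3/4]^s$. Write

$$\eta_n=n^{-\frac a{a+1}(1-\frac1p)},\qquad H_n=\eta_n^{1/(J+s)},\qquad b_n=(\log n/n)^{1/(2J+s)}. \tag{3}$$

**Kernel estimates.** Let $\mathcal D_h$ be the dyadic cubes of side $h$ in $\mathbf X$, and let $\mathcal H_n$ be the dyadic numbers in $[n^{-1/(s+1)},1]$. Write $u_Q$ for the average of a function $u$ over $Q\in\mathcal D_h$, and put
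$$\xi_j(Q)=h^{-s}W_j1(X_j\in Q).$$
Then $E\xi_j(Q)=g_Q$. A sample mean of the $\xi_j(Q)$ is the kernel estimate of $g$ at the centre of $Q$, with the uniform kernel. We measure its uniform error at a given process by

$$e_n(h)=\sup_{v\in[-1,1]^n}E\max_{Q\in\mathcal D_h}\Big|\frac1n\sum_{j=1}^nv_j(\xi_j(Q)-g_Q)\Big|,\qquad \rho_n(g)=\min_{h\in\mathcal H_n}\{h^J+e_n(h)\}. \tag{4}$$

The corresponding objects for $f$, here and below, are obtained with $W\equiv1$.

**The centre.** For an array $u=(u_Q)$ define the subadditive functional
$$|u|_*=\max_{h\in\mathcal H_n}\min\Big\{h^J,\max_{Q\in\mathcal D_h}|u_Q|\Big\}.$$
Let $\check g_Q$ be the mean of $\xi_j(Q)$ over $j\le n/3$. Let $\tilde g$ minimize $|\check g-u|_*$ over a fixed finite subset of $\Sigma$ that is $n^{-J}$-dense in the supremum norm.

**The radius.** Put $q=\lceil n^{1/(a+1)}\rceil$ and $M=\lfloor n/(8q)\rfloor$. Cut the first $2Mq$ observations after time $2n/3$ into $2M$ blocks of length $q$. Let $U_i(Q)$ be the mean of $\xi_j(Q)$ over block $i$, and put

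$$\hat g_Q=\frac1{2M}\sum_iU_i(Q),\qquad \hat s_Q=\frac1{2M}\Big(\sum_i(U_i(Q)-\hat g_Q)^2\Big)^{1/2}.$$

Let $T(h)=\max_{Q\in\mathcal D_h}(|\hat g_Q-\tilde g_Q|+\hat s_Q)$ for $h\in\mathcal H_n$, and $T(h)=\infty$ for smaller dyadic $h$. With a large constant $C_0$, define

$$\hat r_g=C_0\Big[H_n^J+\sup_h\min\{h^J,T(h)\}\Big]. \tag{5}$$

The band for $f$ is $\tilde f\pm\hat r_f$, and the band for $m$ is

$$\frac{\tilde g}{\max(\tilde f,c_1)}\pm\Big(\frac{\hat r_g}{c_1}+\frac{L\hat r_f}{c_1^2}\Big). \tag{6}$$

**Lemma 1.** *Let $Y_1,\dots,Y_M$ be identically distributed with mean zero. Suppose that the mixing coefficient between $(Y_1,\dots,Y_{i-1})$ and $Y_i$ is at most $D/M$ for each $i$. Let $\lambda>0$ satisfy $\lambda\ge M^{1/p}\|Y_1^-\|_p$. For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,D)$ such that*
$$P\Big\{\sum Y_i>C\Big[\Big(\sum Y_i^2\Big)^{1/2}+\lambda\Big]\Big\}\le\varepsilon .$$

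**Lemma 2.** *Let $P$ be a stationary law with marginal $P_0$. Let $\nu$ be another marginal law, $d\ge1$ an integer and $\omega>0$. There is a stationary law $P'$ such that:*

*(a) its marginal is $(1-\mu)P_0+\mu\nu$, where $\mu=1-e^{-\omega d}$;*

*(b) $P'(E)\ge e^{-\omega(n+d)}P(E)$ for every event $E$ determined by the first $n$ observations;*

*(c) $\alpha_{P'}(k)\le\alpha_P(k)+\omega(d-k)^+$ for all $k\ge1$.*

The next lemma bounds the probability of an event that is never observed. Put

$$\mu_n=\min_{t>0}\Big\{\frac{t\log(1/\gamma)}n+\Big(\frac At\Big)^a\Big\}=(1+a)\Big(\frac{A\log(1/\gamma)}{an}\Big)^{a/(a+1)}. \tag{7}$$

**Lemma 3.** *Suppose that C1 holds and $w=w_n=o(n^{1/(a+1)})$. Let $I_j\in\{0,1\}$ be a function, the same for all $j$, of observations $j,\dots,j+w-1$. If $P(I_1=1)\ge\mu_n$, then*
$$P(I_1=\dots=I_{n-w+1}=0)\le\gamma+o(1),$$
*uniformly over such processes and functions.*

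**Lemma 4.** *Let $\|\psi\|_{C^J}\le2L$, $\Delta=\|\psi\|_\infty>0$ and $\Delta_0=\max_{\mathbf X_0}\psi$. There is $C=C(s,J,L)$ with the following properties.*

*(a) Some dyadic cube $Q$, of side $h$, satisfies $\Delta\le C\min\{h^J,|\psi_Q|\}$.*

*(b) If $\Delta_0>0$, some dyadic cube $Q$, of side $h$, satisfies $\Delta_0\le C\min\{\Delta^{1-2/J}h^2,\psi_Q\}$.*

**Theorem 1.** *If $C_0$ is large enough, the band (6) is honest. For large $n$ and every $P\in\mathcal P$,*
$$E\sup_{\mathbf X}\big(|\overline m-m|+|\underline m-m|\big)\le C\{H_n^J+\rho_n(g)+\rho_n(f)\},$$
*where $C$ does not depend on $P$. The same holds for $\tilde f\pm\hat r_f$ in the density problem, with the bound $C\{H_n^J+\rho_n(f)\}$.*

**Theorem 2.** *Let $P$ be any interior process, $x\in(0,1)^s$ and $\varepsilon>0$. There is $c>0$ such that every honest upper limit satisfies*
$$\liminf_nP\{\overline m(x)-m(x)\ge cH_n^J\}\ge1-\gamma-\varepsilon .$$
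*The same holds for $m(x)-\underline m(x)$. In the density problem it holds for $\overline f(x)-f(x)$, $x\in\mathbf X_0$.*

**Corollary 1.** *Let $p=2+\delta<\infty$ with $\delta>0$, and replace the bound in C1 by $\sum_k\alpha(k)^{\delta/(2+\delta)}\le A$. At every interior process, both limits for $m$ have coverage rate $n^{-J/(2J+2s)}$.*

**Corollary 2.** *Under C1–C3, let $P$ be interior and i.i.d. Suppose that $E(W^2\mid X)$ is bounded and $E(|W-m(X)|\mid X)$ is bounded away from zero. Then both limits for $m$ have coverage rate $\max(H_n,b_n)^J$ at $P$. This is Stone's rate if and only if*
$$\frac a{a+1}\Big(1-\frac1p\Big)\ge\frac{J+s}{2J+s}.$$

**Theorem 3.** *In the density problem, let $P$ be interior and i.i.d., and put $\bar H_n=\max(H_n,b_n)$. The coverage rate of the upper limit at $P$ is $\bar H_n^J$. The coverage rate of the lower limit is*
$$\ell_n=\bar H_n^{\,s(J-2)/(s+4)}\Big(\frac{\log n}n\Big)^{2/(s+4)}.$$

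If $a\ge1+s/J$, both rates equal $b_n^J$. Otherwise $\ell_n$ is smaller than $H_n^J$ by a power of $n$, and we can find the constant for the upper limit. Let $\kappa(x)$ be the supremum of $\Psi(0)$ over all $\Psi\in W^{J,\infty}_{\rm loc}(\mathbb R^s)$ such that

$$\Psi\ge0,\qquad\int\Psi\le1,\qquad|\partial^\beta f(x)+\partial^\beta\Psi|\le L\ \text{ a.e. for all }|\beta|=J. \tag{8}$$

**Theorem 4.** *In the density problem, let $1\le a<1+s/J$. There is an honest upper limit such that, for every interior i.i.d. $P$ and every $x\in(1/4,3/4)^s$,*
$$\overline f(x)-f(x)\le(\kappa(x)+o_p(1))\,\mu_n^{J/(J+s)}.$$
*For no such $P$ and $x$ does an honest upper limit satisfy this with a smaller constant.*

**Remark.** For $J=2$, the lower limit for a density attains Stone's rate for every $a\ge1$. For $J>2$ and $a<1+s/J$, its rate lies strictly between Stone's rate and that of the upper limit. Unobserved mass cannot dig a hole in $f$. It can, however, surround a narrow dip and thereby make it smooth.

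If $s=1$, $J=2$ and $f''(x)=0$, then $\kappa(x)=(L/4)^{1/3}$. Indeed, a function in (8) with maximum $y$ satisfies $\Psi'^2\le2L\min(\Psi,y-\Psi)$. Hence $\int\Psi\ge2y^{3/2}L^{-1/2}$, with equality for a piecewise quadratic bump. With $a=1$, this gives the example in the Introduction.

Theorem 2 is not merely a consequence of allowing singular joint laws. If $J\ge s$, $p=\infty$ and $P$ is i.i.d., it remains true when the joint densities of $(X_0,X_k)$ must also be bounded by a given constant larger than $\|f\|_\infty^2$.

Theorems 1 and 2 match at every interior process with $\rho_n(g)+\rho_n(f)=O(H_n^J)$. We do not claim that the terms $\rho_n$ are necessary at every other dependent process.

## 3. Proof

Throughout, $n$ is large, and $C,c$ are positive constants not depending on $n$. For variables whose σ-fields have mixing coefficient $\alpha$, we use the classical inequalities (see [17])
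$$|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty,\qquad|\mathrm{Cov}(U,V)|\le8\alpha^{1-2/p}\|U\|_p\|V\|_p .$$

**Proof of Lemma 1.** Let $|\phi|\le1$. The first covariance inequality gives $E|E(\phi(Y_i)\mid Y_1,\dots,Y_{i-1})-E\phi(Y_1)|\le4D/M$. Subtracting these conditional means leaves martingale differences, so

$$E\Big|\sum_i(\phi(Y_i)-E\phi(Y_1))\Big|\le(ME\phi(Y_1)^2)^{1/2}+4D. \tag{9}$$

Choose $\Lambda\ge2$ with $2(\sqrt\Lambda+4D)/\Lambda\le\varepsilon/3$. Put $\phi_b(y)=\max(-1,\min(1,y/b))$ and $V=\sum Y_i^2$. Let $b$ be the smallest number $\ge\lambda$ with $ME\phi_b(Y_1)^2\le\Lambda$. Each of the following three bounds fails with probability at most $\varepsilon/3$.

First, $b\le\sqrt V+\lambda$. Indeed, if $b>\lambda$, then $ME\phi_b^2=\Lambda$. Applying (9) to $\phi_b^2$ gives $V/b^2\ge\sum\phi_b(Y_i)^2\ge\Lambda/2\ge1$, except with probability $\varepsilon/3$.

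Second, $\sum b\phi_b(Y_i)\le\lambda+3b(\sqrt\Lambda+4D)/\varepsilon$. This follows from (9), because $EY_1=0$ gives
$$MbE\phi_b(Y_1)\le ME[Y_1^-1(Y_1^->b)]\le\lambda .$$

Third, at most $3\Lambda/\varepsilon$ of the $Y_i$ exceed $b$, by Markov's inequality. The Cauchy–Schwarz inequality then gives $\sum(Y_i-b\phi_b(Y_i))\le(3\Lambda V/\varepsilon)^{1/2}$.

Together these bounds prove the lemma. ∎

**Proof of Lemma 2.** Start with a sequence of law $P$. Independently, let each integer $i$ start an *episode* $\{i,\dots,i+d-1\}$ with probability $1-e^{-\omega}$. At each time covered by an episode, replace the observation by a fresh draw from $\nu$. A given time is uncovered with probability $e^{-\omega d}$. All of $1,\dots,n$ are uncovered with probability at least $e^{-\omega(n+d)}$. This proves (a) and (b).

Let $N$ be the event that no episode covers both $0$ and $k$. Its complement has probability $\varepsilon\le\omega(d-k)^+$. Let $E$ depend on times $\le0$ and $F$ on times $\ge k$. Given $N$, these events involve disjoint, independent sets of starts and fresh draws. Their conditional covariance is therefore at most $\alpha_P(k)$.

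Let $x,y$ be the probabilities of $E,F$ given $N^c$, and $x',y'$ those given $N$. Then
$$\mathrm{Cov}(1_E,1_F)\le\alpha_P(k)+\varepsilon\big[\min(x,y)-xy+(1-\varepsilon)(x-x')(y-y')\big].$$
The bracket is at most $1$, since $(x-x')(y-y')\le\max\{xy,(1-x)(1-y)\}$. Applying this also to $F^c$ proves (c). ∎

**Proof of Lemma 3.** Let $t\asymp n^{1/(a+1)}$ be the minimizer in (7), and put $\omega_0=\log(1/\gamma)/n$. Keep only the $I_j$ with $j$ a multiple of $\lceil t\rceil+w$. There are $(1+o(1))n/t$ of these. Their mixing coefficient at lag $k$ is at most $(A/(kt))^a$.

Fix an integer $\Lambda$. Let $\sigma$ be the probability that a group of $\Lambda^2$ consecutive retained terms contains a $1$. Decomposing according to the first $1$ gives
$$\sigma\ge\Lambda^2\{\mu_n(1-\sigma)-(A/t)^a\}=\Lambda^2(\omega_0t-\mu_n\sigma).$$
Hence $\sigma\ge(1-o(1))\Lambda^2\omega_0t$.

We can form $K\sim n/(t(\Lambda^2+\Lambda))$ groups, separated by $\Lambda$ unused terms. The probability that none contains a $1$ is at most
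$$(1-\sigma)^K+K\Big(\frac A{\Lambda t}\Big)^a\le\gamma^{\Lambda/(\Lambda+1)}+C\Lambda^{-2}+o(1),$$
with $C$ independent of $\Lambda$. Let $\Lambda\to\infty$. ∎

**Proof of Lemma 4.** On a cube of side $h$, Taylor's formula and the equivalence of norms on polynomials give

$$h^{|\beta|}\|\partial^\beta u\|_\infty\le C\Big(h^{-s}\int|u|+h^J\max_{|\beta'|=J}\|\partial^{\beta'}u\|_\infty\Big),\qquad|\beta|\le J. \tag{10}$$

Taking $h=(\Delta/2L)^{1/J}$, we get $\|\partial^\beta\psi\|_\infty\le C\Delta^{1-|\beta|/J}$ on $\mathbf X$.

For (a), take the largest dyadic $h\le c\Delta^{1/J}$, and let $Q\in\mathcal D_h$ contain a maximizer of $|\psi|$. The oscillation of $\psi$ on $Q$ is at most $Ch\Delta^{1-1/J}$. This is at most $\Delta/2$ when $c$ is small.

For (b), take the largest dyadic $h\le c(\Delta_0/\Delta^{1-2/J})^{1/2}$. For small $c$ we have $h\le1/8$. Let $x^*$ maximize $\psi$ on $\mathbf X_0$. It lies in the convex hull of the centres of $2^s$ neighbouring cubes of $\mathcal D_h$. One of these centres, $z$, satisfies $\nabla\psi(x^*)\cdot(z-x^*)\ge0$. For its cube, Taylor's formula gives
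$$\psi_Q\ge\Delta_0-Ch^2\Delta^{1-2/J}\ge\Delta_0/2 .\qquad∎$$

**Proof of Theorem 1.** *A fixed cube.* Fix $\varepsilon>0$ and $Q\in\mathcal D_h$, and put $Y_i=\pm(U_i(Q)-g_Q)$. Since $M\alpha(q)\le A^a$, Lemma 1 applies to the odd blocks and to the even blocks. Add the two bounds, divide by $2M$, and use
$$\frac1{2M}\Big(\sum Y_i^2\Big)^{1/2}\le\hat s_Q+\frac{|\hat g_Q-g_Q|}{\sqrt{2M}} .$$
If $\pm(\hat g_Q-g_Q)$ is positive, the last term can be absorbed on the left. So, with probability at least $1-\varepsilon$,

$$\pm(\hat g_Q-g_Q)\le C(\hat s_Q+\lambda/M), \tag{11}$$

where $\lambda$ is as in Lemma 1.

We always have $\|Y_1\|_p\le2Bh^{-s}$, and $M^{1/p-1}\asymp\eta_n$. When $W\equiv1$, we also have $U_i(Q)-f_Q\ge-L$. Thus each of the inequalities

$$|\hat g_Q-g_Q|\le C(\hat s_Q+\eta_nh^{-s}),\qquad\hat f_Q-f_Q\le C(\hat s_Q+M^{-1}) \tag{12}$$

holds with probability at least $1-\varepsilon$, for a suitable $C$.

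*A selected cube.* Let $Q^*$ be a cube with side in $\mathcal H_n$, chosen as a function of $P$ and the first $n/3$ observations. Let $F_Q$ be the event that a given inequality in (12) fails at $Q$. It depends only on times after $2n/3$. There are at most $2n^{s/(s+1)}$ cubes, so

$$\sum_QP(Q^*=Q,\,F_Q)\le\varepsilon+2n^{s/(s+1)}(3A/n)^a=\varepsilon+o(1). \tag{13}$$

*Coverage.* Apply Lemma 4(a) to $\psi=\tilde g-g$. The resulting cube is a function of $P$ and the first $n/3$ observations. Let $h$ be its side. By (12) and (13), with probability at least $1-\varepsilon-o(1)$,
$$\|\tilde g-g\|_\infty\le C\min\{h^J,T(h)+\eta_nh^{-s}\}\le C\big[\min\{h^J,T(h)\}+H_n^J\big].$$
If $h\notin\mathcal H_n$, this holds automatically because $T(h)=\infty$. Hence $\|\tilde g-g\|_\infty\le\hat r_g$ for large $C_0$, with the same probability. The same argument applies to $f$. With $\varepsilon=\gamma/2$, the band (6) is honest.

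*Width.* The estimates at a cube are averages of those at its dyadic children. Therefore $|\check g-g|_*\le h^J+\max_{Q\in\mathcal D_h}|\check g_Q-g_Q|$ for every $h\in\mathcal H_n$. By the definition of $\tilde g$, we have $|\tilde g-g|_*\le2|\check g-g|_*+n^{-J}$. Lemma 4(a) now gives

$$E\|\tilde g-g\|_\infty\le C\big(E|\tilde g-g|_*+n^{-J/(s+1)}\big)\le C\rho_n(g). \tag{14}$$

Let $\epsilon_i$ be independent random signs. By Khintchine's inequality,
$$\hat s_Q\le\frac CM\,E_\epsilon\Big|\sum_i\epsilon_i(U_i(Q)-g_Q)\Big|.$$
Take the maximum over $Q$ inside $E_\epsilon$ and use (4) and (14). This gives

$$ET(h)\le C\{\rho_n(g)+e_n(h)\},\qquad h\in\mathcal H_n. \tag{15}$$

Averaging over children, with Minkowski's inequality for $\hat s_Q$, shows that $T$ is nonincreasing in $h$. So the supremum in (5) is at most $h^J+T(h)$ for every $h\in\mathcal H_n$. Hence $E\hat r_g\le C(H_n^J+\rho_n(g))$. Together with (14) and the same bounds for $f$, this proves the theorem. ∎

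**Proof of Theorem 2.** Use Lemma 2 with $\omega=\varepsilon'/n$ and $d=\lfloor n^{1/(a+1)}\rfloor$, where $\varepsilon'$ is small. Then $\mu\asymp n^{-a/(a+1)}$ and $\omega(d-k)^+\le\varepsilon'k^{-a}$. Since $P$ is interior, $P'$ satisfies C1.

Let $\phi$ be a smooth probability density supported in the unit ball, with $\phi(0)>0$. Put
$$\phi_n=(c_2H_n)^{-s}\phi\big((\cdot-x)/(c_2H_n)\big).$$
Under $\nu$, let $X$ have density $\phi_n$ and let $W$ equal a constant $y_n$. Take $y_n=\pm c_3\mu^{-1/p}$ with $c_3$ small if $p<\infty$, and $y_n=\pm B$ if $p=\infty$. Then C2 holds for $P'$, and
$$f'=(1-\mu)f+\mu\phi_n,\qquad g'=(1-\mu)g+\mu y_n\phi_n .$$
Here the primes refer to $P'$. Since $\mu|y_n|\asymp H_n^{J+s}$, the added terms have $C^J$ norm at most $Cc_2^{-J-s}$. So C3 holds when $c_2$ is large, and $P'\in\mathcal P$.

The difference
$$m'(x)-m(x)=\frac{\mu\phi_n(x)(y_n-m(x))}{f'(x)}$$
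has the sign of $y_n$ and is of exact order $H_n^J$. For $p=\infty$ this uses $|m(x)|<B$. Take $y_n>0$. By Lemma 2(b) and honesty,
$$P\{\overline m(x)<m'(x)\}\le e^{2\varepsilon'}(\gamma+o(1)),$$
which proves the claim for small $\varepsilon'$. For the lower limit, take $y_n<0$. In the density problem, use $f'(x)-f(x)\asymp H_n^J$.

Finally, if $P$ is i.i.d., the joint densities under $P'$ are at most
$$\|f\|_\infty^2+2\mu\|f\|_\infty\|\phi_n\|_\infty+\mu\|\phi_n\|_\infty^2 .$$
For $p=\infty$, the middle term tends to zero and the last is at most $Cc_2^{-2s}H_n^{J-s}$. This proves the statement about joint densities in the Remark. ∎

**Proof of Corollary 1.** Put $a=(2+\delta)/\delta$. The new condition implies C1, since $k\alpha(k)^{1/a}\le A$. Moreover, $\eta_n=n^{-1/2}$.

Attach independent signs $\epsilon_Q$ to the cubes of $\mathcal D_h$, and let $Q(x)$ be the cube containing $x$. Bounding a maximum by a Euclidean norm and using the second covariance inequality, we get
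$$e_n(h)^2\le\sup_vE_\epsilon\mathrm{Var}\Big(\frac1{nh^s}\sum_jv_jW_j\epsilon_{Q(X_j)}\Big)\le\frac C{nh^{2s}} .$$
The same holds for $f$. So both terms $\rho_n$ are $O(H_n^J)$, and Theorem 1 gives the upper bound.

The process $P'$ in the proof of Theorem 2 satisfies
$$\sum_k\alpha_{P'}(k)^{1/a}\le\sum_k\alpha_P(k)^{1/a}+d(\omega d)^{1/a}\le\sum_k\alpha_P(k)^{1/a}+\varepsilon'^{1/a}.$$
It therefore belongs to the smaller class when $\varepsilon'$ is small, and the lower bound follows. ∎

**Proof of Corollary 2.** Truncate $W$ at $Bn^{1/p}$. The discarded part contributes at most $Cn^{1/p-1}h^{-s}$ to $e_n(h)$. Bernstein's inequality for the rest gives

$$e_n(h)\le C\Big\{\Big(\frac{\log n}{nh^s}\Big)^{1/2}+\frac{n^{1/p}\log n}{nh^s}\Big\},\qquad h\in\mathcal H_n. \tag{16}$$

Since $n^{1/p-1}\log n=o(\eta_n)$, the choice $h\asymp\max(H_n,b_n)$ in Theorem 1 gives the upper bound. Theorem 2 gives the lower bound $H_n^J$.

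For the lower bound $b_n^J$, we use a standard fact. Let $N\to\infty$, and let $R_1,\dots,R_N$ have densities $1+\tau_i$ with respect to the marginal $P_0$, where

$$\int\tau_i\tau_j\,dP_0\le0\quad(i\ne j),\qquad n\int\tau_i^2\,dP_0\le\tfrac12\log N. \tag{17}$$

The $\chi^2$ divergence of $N^{-1}\sum R_i^{\otimes n}$ from $P_0^{\otimes n}$ is
$$N^{-2}\sum_{i,j}\Big(1+\int\tau_i\tau_j\,dP_0\Big)^n-1\le N^{-1/2}.$$
So an event that has probability at most $\gamma'$ under every $R_i^{\otimes n}$ has probability at most $\gamma'+o(1)$ under $P$.

Take $N\asymp b_n^{-s}$ bumps $\psi_i=\pm cb_n^J\phi((\cdot-x_i)/b_n)$, all of one sign, with disjoint supports in $\mathbf X_0$. Let $S=\operatorname{sign}(W-m(X))$, and put
$$\tau_i=\frac{\psi_i(X)}{f(X)}\cdot\frac{S-E(S\mid X)}{E(|W-m(X)|\mid X)} .$$
Then $\|\tau_i\|_\infty\to0$. The law $R_i$ has the same $f$, and $g$ is replaced by $g+\psi_i$. For small $c$, the corresponding i.i.d. processes lie in $\mathcal P$ and (17) holds.

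Consider the event that the error of the upper limit, measured from the original $m$, is less than $cb_n^J\phi(0)/L$. With positive bumps, it implies noncoverage under every $R_i$. Its $P$-probability is thus at most $\gamma+o(1)$. Negative bumps treat the lower limit. ∎

**Proof of Theorem 3.** *Attainment.* By (16), $\rho_n(f)=O(b_n^J)$. So Theorem 1 gives an upper limit with error $O_p(\bar H_n^J)$. For the lower limit, take $\underline f=\tilde f-\hat\ell$, where

$$\hat\ell=C_1\Big[M^{-1}+\sup_h\min\{\hat r_f^{\,1-2/J}h^2,T(h)\}\Big]. \tag{18}$$

Apply Lemma 4(b) to $\psi=\tilde f-f$. At the selected cube, use (13) and the second inequality in (12). With probability at least $1-2\varepsilon-o(1)$, we have both $\|\psi\|_\infty\le\hat r_f$ and
$$\max_{\mathbf X_0}\psi\le C\min\{\hat r_f^{\,1-2/J}h^2,\,T(h)+M^{-1}\},$$
where $h$ is the side of that cube. (If $\max_{\mathbf X_0}\psi\le0$, there is nothing to prove.) Hence $\underline f$ is honest at any prescribed level when $C_0$ and $C_1$ are large.

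Define $h_n$ by $\bar H_n^{2J-4}h_n^{s+4}=\log n/n$. Then

$$\ell_n=\bar H_n^{J-2}h_n^2=\Big(\frac{\log n}{nh_n^s}\Big)^{1/2}\ge b_n^J,\qquad\Big(\frac{h_n}{\bar H_n}\Big)^{s+4}=\Big(\frac{b_n}{\bar H_n}\Big)^{2J+s}. \tag{19}$$

Take $h\in\mathcal H_n$ with $h\asymp h_n$. The supremum in (18) is at most $\hat r_f^{\,1-2/J}h^2+T(h)$. This is $O_p(\ell_n)$ by (15), (16) and (19). Also $M^{-1}=O(n^{-1/2})$. So the error of $\underline f$ is $O_p(\ell_n)$.

*Lower bounds.* With the bumps of the preceding proof, take the densities $(1-\int\psi_i)f+\psi_i$. Then $\tau_i=\psi_i/f-\int\psi_i$ satisfies (17) for small $c$. This gives the lower bound $b_n^J$ for both limits. Together with Theorem 2, it settles the upper limit. It also settles the lower limit when $a\ge1+s/J$.

Now let $a<1+s/J$. Then $\bar H_n=H_n$, and $h_n/H_n\to0$ by (19). Let $0\le\chi\le1$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. Choose $N\asymp H_n^{-s}$ points $x_i\in\mathbf X_0$ more than $2H_n$ apart, and put
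$$\psi_i(y)=cH_n^{J-2}\big(|y-x_i|^2-h_n^2\big)\chi\Big(\frac{y-x_i}{H_n}\Big),\qquad f_i=\Big(1-\int\psi_i\Big)f+\psi_i .$$
We have $\|\psi_i\|_{C^J}\le Cc$ and $\int\psi_i>0$. So, for small $c$, the density $f_i$ satisfies C3, and $f_i(x_i)\le f(x_i)-c\ell_n$.

Put $\mu=\int\psi_i^+\asymp cn^{-a/(a+1)}$. Then
$$f_i=(1-\mu)(1+\tau_i)f+\psi_i^+,\qquad\tau_i=\frac{\int\psi_i^--\psi_i^-/f}{1-\mu}.$$
Each $\psi_i^-$ is at most $c\ell_n$ and is supported in a ball of radius $h_n$. Since $n\ell_n^2h_n^s=\log n$, condition (17) holds for small $c$.

Apply Lemma 2 to the i.i.d. process with density $(1+\tau_i)f$. Take $\nu=\psi_i^+/\mu$ and $d=\lfloor n^{1/(a+1)}\rfloor$, and define $\omega$ by $1-e^{-\omega d}=\mu$. Then $\omega\le Cc/n$. For small $c$, the new process satisfies C1, and its marginal density is $f_i$.

The event $\{\sup_{\mathbf X_0}(f-\underline f)<c\ell_n\}$ implies that $\underline f$ fails to cover $f_i$. By honesty and Lemma 2(b), its probability under each i.i.d. law $(1+\tau_i)f$ is at most $e^{Cc}\gamma+o(1)$. By (17), the same bound holds under $P$. It is less than $1$ for small $c$. ∎

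**Proof of Theorem 4.** Put $H=\mu_n^{1/(J+s)}\asymp H_n$. By (10) on unit cubes, the functions in (8) are uniformly bounded together with their derivatives of order at most $J$. In particular, $\kappa(x)<\infty$.

*Construction.* Let $h_1$ be the dyadic number in $[H\log n,2H\log n)$. Let $\mathcal R$ be the family of cubes formed by $3^s$ adjacent members of $\mathcal D_{h_1}$. Put $w=\lceil q/\log n\rceil$. Call time $j$ *crowded* if some $R\in\mathcal R$ contains more than $w/\log n$ of the points $X_j,\dots,X_{j+w-1}$.

If some $j\le n-w+1$ is crowded, put $\overline f=L$. Otherwise, let $\underline f$ be the lower limit of Theorem 3 at level $1-\gamma/2$, and put
$$\hat\mu=\mu_n+C_2\{\mu_n/\log n+h_1^sT(h_1)\}.$$
Call $u\in\Sigma$ *admissible* if
$$u\ge\underline f\ \text{ on }\mathbf X_0,\qquad\int_R(u-\tilde f)\le\hat\mu\ \text{ for all }R\in\mathcal R .$$
Let $\overline f$ be the pointwise supremum of the admissible functions, or $0$ if there are none.

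*Coverage.* Let $\pi$ be the probability that a given time is crowded. If $\pi\ge\mu_n$, Lemma 3 shows that $\overline f=L$ with probability at least $1-\gamma-o(1)$.

Suppose that $\pi<\mu_n$. Put $\zeta_j(R)=1(X_j\in R,\ j\text{ is not crowded})$, so that $\int_Rf\le E\zeta_j(R)+\mu_n$. Among any $w$ consecutive times, at most $w/\log n$ have $\zeta_j(R)=1$. To see this, look at the window starting at the first such time. So the block means of $\zeta_j(R)$ lie in $[0,2/\log n]$.

Alternate blocks of $\zeta_j(R)$ depend on observations at least $q/2$ apart. The argument for (11) therefore applies, with $\lambda=2/\log n$. With probability at least $1-\gamma/2$,
$$E\zeta_j(R)\le\bar\zeta(R)+C\{\hat s^{\,\zeta}(R)+\mu_n/\log n\}.$$
Here $\bar\zeta$ and $\hat s^{\,\zeta}$ are formed from the $\zeta_j$ as $\hat g_Q$ and $\hat s_Q$ were formed from the $\xi_j$. As in (13), this remains true, up to $o(1)$ in probability, at the cube $R^*$ that maximizes $\int_R(f-\tilde f)$.

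If no observed time is crowded, then $\zeta_j(R)=1(X_j\in R)$ on all the blocks. Consequently,
$$\Big|\bar\zeta(R)-\int_R\tilde f\Big|+\hat s^{\,\zeta}(R)\le(3h_1)^sT(h_1).$$
Take $C_2$ large. With probability at least $1-\gamma-o(1)$, either $\overline f=L$ or $f$ is admissible. So $\overline f$ is honest.

*Error.* Let $P$ be interior and i.i.d. The probability of each $R$ is at most a negative power of $n$. The binomial Chernoff bound and a union bound show that no observed time is crowded, with probability tending to $1$.

The quantities $T(h_1)$, $\|\tilde f-f\|_\infty$ and $\sup_{\mathbf X_0}(f-\underline f)^+$ are all $O_p(\ell_n)$. By (19), $\ell_n/H^J$ is at most a negative power of $n$. Hence there is a sequence $\varepsilon_n\to0$ such that, with probability tending to $1$, every admissible $u$ satisfies

$$u-f\ge-\frac{\varepsilon_nH^J}{(\log n)^s}\ \text{ on }\mathbf X_0,\qquad\int_R(u-f)\le(1+\varepsilon_n)H^{J+s}\ \text{ for all }R\in\mathcal R. \tag{20}$$

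Take any sequence $u_n\in\Sigma$ satisfying (20), and put $\Psi_n(v)=H^{-J}(u_n-f)(x+Hv)$. The ball of radius $H\log n$ about $x$ lies in some $R\in\mathcal R$ with $R\subset\mathbf X_0$. So on every fixed ball we have
$$\Psi_n\ge-o(1),\qquad\int\Psi_n\le1+o(1),\qquad|\partial^\beta f(x)+\partial^\beta\Psi_n|\le L+o(1)\quad(|\beta|=J).$$
By (10) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to a function satisfying (8). Thus $\limsup\Psi_n(0)\le\kappa(x)$, which proves the stated bound.

*Optimality.* Let $\kappa'<\kappa(x)$. Take a nearly extremal function in (8) and multiply it by a constant slightly less than $1$. Since $P$ is interior, the derivative constraints then hold with a bound $L'<L$. Multiply by $\chi(\cdot/K)$ with $K$ large, and mollify. The cutoff adds only $O(1/K)$ to the derivative bounds, because all lower derivatives are bounded.

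We obtain a smooth, compactly supported $\Psi\ge0$ with $\Psi(0)>\kappa'$ and $\vartheta=\int\Psi\in(0,1)$. It satisfies the derivative constraints with a bound strictly less than $L$. Put
$$\psi=H^J\Psi((\cdot-x)/H),\qquad\mu=\int\psi=\vartheta\mu_n,\qquad f'=(1-\mu)f+\psi .$$
The derivatives of $f$ are continuous, so $f'$ satisfies C3 for large $n$. Also $f'(x)-f(x)=(\Psi(0)+o(1))H^J$.

Let $\omega_0=\log(1/\gamma)/n$. Apply Lemma 2 to $P$ with $\nu=\psi/\mu$ and $d=\lfloor\mu_n/\omega_0\rfloor$, and define $\omega$ by $1-e^{-\omega d}=\mu$. Then $\omega\sim\vartheta\omega_0$. For $k<d$, the definition (7) gives
$$\alpha_{P'}(k)\le\omega_0(d-k)\le\mu_n-\omega_0k\le(A/k)^a ,$$
and $\alpha_{P'}(k)=0$ for $k\ge d$. So $P'$ belongs to the class. Since $e^{-\omega(n+d)}\to\gamma^\vartheta$, Lemma 2(b) shows that every honest upper limit satisfies
$$\limsup_nP\{\overline f(x)<f'(x)\}\le\gamma^{1-\vartheta}<1 .$$
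The bound of the theorem therefore fails with $\kappa'$ in place of $\kappa(x)$. ∎
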